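# All vanishing-regularization limits of two-layer neural networks trained in the two-timescale regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what *Variable Projection (VarPro)* training of a mean-field two-layer network can converge to when the regularization strength $\lambda$ vanishes. Barboni, Peyré and Vialard proved that the limit is a weighted ultra-fast diffusion, provided a source condition holds along the trajectory, and asked whether such conditions can be relaxed or ensured. We show that without this condition only an energy inequality survives. Fix a teacher and an initialization with continuous positive densities on a torus of dimension at least two. For a Baire-generic smooth, or even entire, feature map, the limit points of the training dynamic are *exactly* the curves along which the kinetic action plus half the reverse $\chi^2$-divergence never exceeds its initial value. Depending on how $\lambda$ tends to zero, the same network can thus stay at initialization, settle on a wrong feature distribution, or reach the teacher in finite time and then forget it.

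## 1 Introduction

Unlike a kernel method, a neural network modifies its representation of the data while it is trained. In the mean-field description of two-layer networks [8], this *feature learning* is the motion of a probability measure over the space of inner weights. Quantitative descriptions of that motion are scarce.

Barboni, Peyré and Vialard [5] obtained one in the *two-timescale regime*, where the outer weights are kept optimal at all times [15]. When the regularization vanishes, their reduced risk tends to a divergence which no longer involves the feature map. The gradient flow of this divergence is an ultra-fast diffusion, and it converges exponentially to the teacher [16]. This suggests a law of feature learning that is independent of the architecture. The convergence of the *dynamics*, however, is proved in [5] under a regularity assumption on the unknown trajectory. We identify here what remains true when that assumption is removed.

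### 1.1 Mean-field neural networks and variable projection

The parameter space is $\Omega=\mathbb R^n/\mathbb Z^n$, and the data distribution $\rho\in\mathcal P(\mathbb R^d)$ has infinite support. A *feature map* is a map $\phi:\Omega\to L^2(\rho)$. The network with feature distribution $\mu\in\mathcal P(\Omega)$ and outer weights $u\in L^2(\mu)$ is $\int\phi\,u\,d\mu$. It is trained to reproduce the teacher network $\int\phi\,d\bar\mu$.

**Assumption 1.** The teacher $\bar\mu$ and the initialization $\mu_0$ are distinct probability measures with continuous positive densities.

This assumption is in force throughout, and we write $u_0=d\bar\mu/d\mu_0$. The *reduced risk* is
$$
\mathcal L^\lambda_\phi(\mu)=\min_{u\in L^2(\mu)}\ \frac1{2\lambda}\Big\|\int\phi\,d(u\mu-\bar\mu)\Big\|^2_{L^2(\rho)}+\frac12\int(u-c)^2\,d\mu .\tag{1}
$$
Here $c\in\{0,1\}$ is fixed; the two values give the biased and the unbiased quadratic regularizations of [5]. We denote by $(\mu^\lambda_t)_{t\ge0}$ the Wasserstein gradient flow of $\mathcal L^\lambda_\phi$ starting from $\mu_0$.

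**Ultra-fast diffusion.** Call $\phi$ *universal* if its reproducing kernel Hilbert space $\mathcal H=\{\langle\alpha,\phi(\cdot)\rangle:\alpha\in L^2(\rho)\}$ is dense in $\mathcal C^0(\Omega)$. This is equivalent to the injectivity assumption of [5]. In that case $\mathcal L^\lambda_\phi$ increases, as $\lambda\to0^+$, to $\mathcal L^0=\mathcal E-c+c^2/2$, where
$$
\mathcal E(\mu)=\frac12\int\Big(\frac{d\bar\mu}{d\mu}\Big)^2d\mu=\frac{1+\chi^2(\bar\mu|\mu)}2 ,
$$
and $\mathcal E(\mu)=+\infty$ unless $\bar\mu\ll\mu$. The gradient flow of $\mathcal E$ is
$$
\partial_t\mu_t=-\operatorname{div}\big(\bar\mu\,\nabla(\bar\mu/\mu_t)\big).\tag{2}
$$
Two conditional results are proved in [5] for regular universal feature maps.

- For $c=0$, if $d\bar\mu/d\mu^\lambda_t$ is bounded in $\mathcal H$, uniformly in $\lambda$ and locally uniformly in $t$, then $\mu^\lambda$ converges to the solution of (2) [5, §5.2]. This is the *source condition*.
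- For $c=1$ and fixed $\lambda$, if $\|\mu^\lambda_t-\bar\mu\|_{\dot H^{-1}(\mu^\lambda_t)}$ is bounded in $t$, then the reduced risk is $O(1/t)$ and $\mu^\lambda_t\to\bar\mu$ [5, §5.1].

The first open question of [5] is whether these hypotheses can be relaxed or ensured.

**Admissible curves.** Let $\operatorname{Lim}(\phi)$ be the set of limits of $\mu^{\lambda_k}$ along sequences $\lambda_k\to0^+$, for convergence in $\mathcal W_2$, locally uniformly in time. We compare it with the following set, in which $|\dot\gamma|$ denotes the metric speed in $\mathcal W_2$.

**Definition 1.** The set $\mathcal A$ consists of the locally absolutely continuous curves $\gamma:[0,\infty)\to\mathcal P(\Omega)$ such that $\gamma_0=\mu_0$ and
$$
\mathcal E(\gamma_t)+\int_0^t|\dot\gamma_s|^2\,ds\le\mathcal E(\mu_0)\qquad\text{for all }t\ge0.\tag{3}
$$

Smooth solutions of (2) satisfy (3) with equality. But (3) prescribes no direction of motion, and it does not force $\mathcal E(\gamma_t)$ to be monotone.

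**Generic feature maps.** Our results hold in any regularity class of the following kind.

**Assumption 2.** $\mathfrak F$ is a Fréchet space, continuously embedded in $\mathcal C^\infty(\Omega;L^2(\rho))$, in which the trigonometric polynomials with coefficients in $L^2(\rho)$ form a dense subspace.

One may take $\mathcal C^\infty(\Omega;L^2(\rho))$ itself, or the space of entire maps with $\sum_ke^{|k|^2}\|\hat\phi_k\|^2<\infty$. By Sobolev embedding, elements of $\mathfrak F$ meet all the smoothness requirements that [5] places on feature maps. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathfrak F$. By Baire's theorem, it then holds for arbitrarily small perturbations of any given element of $\mathfrak F$.

### 1.2 Contributions and related works

**Contributions.**

- In dimension $n\ge2$, Theorem 1 shows that a generic feature map is universal and satisfies
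$$\operatorname{Lim}(\phi)=\mathcal A .$$
The inclusion $\operatorname{Lim}(\phi)\subset\mathcal A$ holds for every universal $\phi$. Hence (3) is the strongest statement on the limit dynamic that follows from smoothness and universality.
- In particular, the limit dynamic can visit, in any order, any finite list of continuous positive densities that are closer to the teacher than $\mu_0$ in reverse $\chi^2$-divergence (Corollary 1).
- In every dimension $n\ge1$, a simpler construction shows that, generically, there are arbitrarily small $\lambda$ for which every neuron stays near its initial position for all time (Theorem 2). Neither of the two trajectory assumptions above can therefore be dropped.

The main obstacle is that the landscape cannot be designed freely. The reduced risk is convex in $\mu$ and bounded above by $\mathcal L^0$. Moreover, neurons move with velocity $u\nabla u$, where $u$ is dictated by a regression problem.

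We first construct a time-dependent field of outer weights that would produce the desired motion (Section 3). We then use a small fraction of the neurons to make this field *be* the solution of the regression (Section 4). These neurons travel along long microscopic tracks and act as clocks. The values of finitely many additional features along the tracks adjust the normal equations at each instant.

**Two-timescale learning.** Convergence guarantees in this regime are known for one-dimensional networks [18] and for noisy dynamics [22]; see also [6] for fine-tuning of ReLU networks. Equation (2) is analyzed in [16, 14]. Other nonlocal approximations of fast diffusions, built from mollifiers, are shown to converge in [7, 10]. We are not aware of an earlier counterexample to the limit of [5], or of a description of its possible limits.

**Wasserstein gradient flows of kernel discrepancies.** Assumptions on the trajectory already appear for the MMD flow in [4], and kernel regularizations of divergences are studied in [20]. Recent works avoid such assumptions by using the structure of the kernel. Chizat, Colombo, Colombo and Fernández-Real [9] treat Riesz kernels, globally in the Coulomb case and locally otherwise. Lin and Rigollet [17] treat a uniform target and kernels that are diagonal in a Laplace eigenbasis. For VarPro, our results show that an unconditional theory must use more than smoothness and universality.

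**Limits of gradient flows.** It is classical that $\Gamma$-convergence does not imply convergence of gradient flows without a condition on slopes [19]. Oscillating, or "wiggly", energies can pin a flow or change its mobility [1, 13], and Theorem 2 uses this mechanism. Theorem 1 borrows three other ideas:

- subsolutions combined with a Baire argument, as in convex integration [11];
- the separate prescription of the values and of the gradient of a function outside a small set [2];
- the encoding of a dynamic into a designed landscape [21].

### 1.3 Mathematical preliminaries and notations

We identify measures with their densities when they have one. The space $(\mathcal P(\Omega),\mathcal W_2)$ is compact. By [3, Thm. 8.3.1], an absolutely continuous curve $\gamma$ solves $\partial_t\gamma+\operatorname{div}(\gamma v)=0$ for a field with $\|v_t\|_{L^2(\gamma_t)}=|\dot\gamma_t|$, and every field solving this equation has at least that norm. The distance on $\Omega$ is written $|\omega-\omega'|$, and $e_1$ is the first vector of the canonical basis.

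## 2 Reduced risk and its gradient flow

### 2.1 Velocity field and energy inequality

For a smooth map $\Psi$ from $\Omega$ to a Hilbert space, consider (1) with $\phi=\Psi$ and $\lambda=1$. The general case corresponds to $\Psi=\phi/\sqrt\lambda$. The optimality condition reads
$$
u=c+\langle a,\Psi\rangle,\qquad a=\int\Psi\,d(\bar\mu-u\mu).\tag{4}
$$
This is a linear system for $a$, with operator $I+\int\Psi\otimes\Psi\,d\mu\succeq I$, and it defines $u$ on all of $\Omega$. Set $v_\Psi[\mu]=u\nabla u$.

By [5, §4.1], the gradient flow from $\mu_0$ exists, is unique, and is the image of $\mu_0$ under the flow of the field $v_\Psi[\mu_t]$. Along it, the reduced risk decreases at the rate $\|v_\Psi[\mu_t]\|^2_{L^2(\mu_t)}$. We call it the *flow of $\Psi$*.

**Proposition 1.** *If $\phi\in\mathfrak F$ is universal, then $(\mu^\lambda)_{\lambda>0}$ is relatively compact and $\operatorname{Lim}(\phi)\subset\mathcal A$.*

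*Proof.* The dissipation identity gives
$$
\mathcal L^\lambda_\phi(\mu^\lambda_t)+\int_0^t|\dot\mu^\lambda_s|^2ds\le\mathcal L^\lambda_\phi(\mu_0)\le\mathcal L^0(\mu_0).
$$
As $\mathcal L^\lambda_\phi\ge0$, the curves are uniformly $\frac12$-Hölder, and Arzelà–Ascoli applies. The action is lower semicontinuous under uniform convergence. The $\Gamma$-convergence lemma of [5, §3.2] states that $\liminf_k\mathcal L^{\lambda_k}_\phi(\nu_k)\ge\mathcal L^0(\nu)$ whenever $\lambda_k\to0^+$ and $\nu_k\to\nu$. Passing to the limit yields (3). ∎

We also need the usual mean-field stability estimate [12].

**Lemma 1.** *Let $\mu,\tilde\mu$ be the flows of $\Psi,\tilde\Psi$, and let $\mathcal N$ be the closed $\varepsilon$-neighborhood of $\{\mu_t:t\le T\}$. Assume that on $\mathcal N\times\Omega$ the field $v_\Psi$ is $L$-Lipschitz in each variable and $|v_\Psi-v_{\tilde\Psi}|\le\delta$. If $\delta Te^{2LT}<\varepsilon$, then $\sup_{t\le T}\mathcal W_2(\mu_t,\tilde\mu_t)<\varepsilon$.*

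*Proof.* The uniform distance $y(t)$ between the two flow maps bounds $\mathcal W_2(\mu_t,\tilde\mu_t)$. As long as $y\le\varepsilon$, it satisfies $y(t)\le\delta t+2L\int_0^ty$. Apply Grönwall's lemma. ∎

Together with (4), this shows that at fixed $\lambda$ the curve $\mu^\lambda$ depends continuously on $\phi\in\mathfrak F$.

### 2.2 Adding small features to a given feature map

A *base* is a map $G:\Omega\to\mathbb R^p$ whose components are linearly independent trigonometric polynomials, spanning a space $V$ with $1\in V$ and $u_0\notin V$.

**Lemma 2.** *For every nonempty open set $\mathcal U\subset\mathfrak F$ there are a base $G$ and an orthonormal sequence $(\mathbf n_k)$ in $L^2(\rho)$ with the following property. For every $m$, every trigonometric polynomial $\Psi:\Omega\to\mathbb R^m$ and all large $R$,*
$$
\phi=\sum_{k\le p}G_k\,\mathbf n_k+\frac1R\sum_{k\le m}\Psi_k\,\mathbf n_{p+k}\ \in\ \mathcal U .
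$$
*At $\lambda=R^{-2}$, the velocity field associated with $\phi$ is that of $(RG,\Psi):\Omega\to\mathbb R^{p+m}$.*

*Proof.* By density, $\mathcal U$ contains a finite sum $\sum_{k=2}^pG_k\mathbf n_k$ with trigonometric polynomials $G_k$ and orthonormal $\mathbf n_k$. Since $L^2(\rho)$ has infinite dimension, these vectors extend to an orthonormal sequence. Since $u_0$ is not constant, a small perturbation of the $G_k$ makes $u_0,1,G_2,\dots,G_p$ linearly independent. Take for $G_1$ a small nonzero constant. The first claim follows because $\mathcal U$ is open. The second holds because $R\phi$ is an isometric image of $(RG,\Psi)$. ∎

It therefore suffices to control the flow of $(RG,\Psi)$ uniformly in $R\ge1$. For this map, write the solution of (4) as $u=c+\theta\cdot G+\alpha\cdot\Psi$. For any comparison vector $a\in\mathbb R^m$, with $\tilde u=c+a\cdot\Psi$, the system (4) is equivalent to
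$$
M[\mu]\begin{pmatrix}\theta\\ \alpha-a\end{pmatrix}=\begin{pmatrix}\int G\,d(\bar\mu-\tilde u\mu)\\ \int\Psi\,d(\bar\mu-\tilde u\mu)-a\end{pmatrix},\qquad
M[\mu]=\int\begin{pmatrix}G\\ \Psi\end{pmatrix}^{\!\otimes2}d\mu+\begin{pmatrix}R^{-2}I&0\\0&I\end{pmatrix}.\tag{5}
$$
In $L^2(\mu)$ we have $\|\theta\cdot G\|\le\|\theta\cdot G+\alpha\cdot\Psi\|+\|\Psi\|_\infty|\alpha|$ for all vectors $\theta,\alpha$. Consequently
$$
\int G\otimes G\,d\mu\succeq C_0^{-1}I\ \text{ and }\ \|\Psi\|_\infty\le C_0\quad\Longrightarrow\quad\|M[\mu]^{-1}\|\le C,\tag{6}
$$
where $C$ depends only on $C_0$, and in particular not on $R$.

## 3 Construction of subsolutions

In Sections 3 and 4 we fix $n\ge2$, a base $G$ spanning $V$, and a time $T>1$. A measure $\nu$ *matches* the teacher if $\int g\,d\nu=\int g\,d\bar\mu$ for all $g\in V$.

### 3.1 Subsolutions

A subsolution assigns to the neuron starting at $z$ a position $X_t(z)$ and an outer weight $W(z,t)$. It consists of the following objects.

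- A number $\sigma>0$, and a nonempty finite union $B$ of disjoint closed axis-parallel cubes of equal size.
- A positive function $h(t,\omega)=c+\sum_{k=1}^N\beta_k(t)\psi_k(\omega)$ on $[0,T]\times\Omega$, with $\beta_k,\psi_k$ smooth and $\nabla\psi_k=0$ near $B$. We denote by $X_t$ the flow of $h\nabla h$. It fixes every point of $B$.
- A positive function $W$ on $\Omega\times[0,T]$ such that $W(z,t)=h(t,X_t(z))$ for $z\notin B$. On $B\times[0,T]$, the function $W$ and all its time derivatives are continuous.

The neurons of $B$ will be the clocks. They do not move macroscopically, but they will have microscopic speed $\sigma$. We therefore set
$$
D(z,t)=\begin{cases}|\partial_tX_t(z)|^2,&z\notin B,\\ \sigma^2,&z\in B,\end{cases}\qquad Z=\partial_tW-\frac DW,\qquad E(t)=\frac12\int W(\cdot,0)\,d\bar\mu-\int_0^t\!\!\int D\,d\mu_0\,ds .
$$

**Definition 2.** These objects form a *subsolution* if:

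- **(S1)** for every $t$, the measure $(X_t)_\#\big(W(\cdot,t)\mu_0\big)$ matches the teacher;
- **(S2)** for every $t$, $\ \frac12\int W(\cdot,t)^2d\mu_0<E(t)$;
- **(S3)** $\int Z(\cdot,0)\,d\bar\mu=2E'(0)$, and $W(\cdot,0)$ is not a multiple of $u_0$ on $B$.

Condition (S2) is a strict form of (3), and (S3) is a compatibility condition at the initial time. No optimality is required of the weights.

### 3.2 Approximation of admissible curves

**Lemma 3.** *Let $\mu\in\mathcal P(\Omega)$ and $0\le v\in L^2(\mu)$ be such that $v\mu$ has full support and matches the teacher. For every $\delta>0$ there are positive trigonometric polynomials $w[\nu]$, defined for $\nu$ near $\mu$, such that $w[\nu]\,\nu$ matches the teacher and $\|w[\mu]-v\|_{L^2(\mu)}<\delta$. They have bounded degree and depend smoothly on finitely many Fourier coefficients of $\nu$.*

*Proof.* Approximate $v$ in $L^2(\mu)$ by a positive trigonometric polynomial $w$. Set $w[\nu]=(1+g)w$, where $g\in V$ solves
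$$
\int g\,g'\,w\,d\nu=\int g'\,d(\bar\mu-w\nu)\qquad\text{for all }g'\in V.
$$
Take $\nu=\mu$ and let $w\to v$. The matrix of this system tends to the Gram matrix of $V$ in $L^2(v\mu)$, which is invertible, and the right-hand side tends to zero. Hence $g\to0$ uniformly. Fix $w$ close enough to $v$. For $\nu$ near $\mu$ the system remains invertible and $|g|<1$. ∎

**Proposition 2.** *For every $\gamma\in\mathcal A$ and $\varepsilon>0$ there is a subsolution with $\sup_{t\le T}\mathcal W_2((X_t)_\#\mu_0,\gamma_t)<\varepsilon$.*

*Proof.* **Step 1: weights with a strict energy gap.** Replacing $\gamma_t$ by $\gamma_{\beta t}$, with $\beta<1$ close to $1$, changes the curve arbitrarily little on $[0,T]$. It multiplies by $\beta$ the action spent to reach a given point of the curve. Writing $A(t)=\int_0^t|\dot\gamma_s|^2ds$, we may thus assume that
$$
\mathcal E(\gamma_t)+A(t)<\mathcal E(\mu_0)\quad\text{whenever }A(t)>0.
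$$
If $A(t)=0$, then $\gamma_t=\mu_0$, and the gap comes instead from $u_0\notin V$. Let $r\ne0$ be the component of $u_0$ orthogonal to $V$ in $L^2(\mu_0)$. For small $\kappa\in(0,1)$, the function $v_\kappa=u_0-\kappa r$ is positive, $v_\kappa\mu_0$ matches the teacher, and
$$
\int v_\kappa^2\,d\mu_0=2\mathcal E(\mu_0)-(2\kappa-\kappa^2)\|r\|^2\ <\ 2\mathcal E(\mu_0)-\kappa\|r\|^2=\int v_\kappa\,d\bar\mu .\tag{7}
$$

Apply Lemma 3 at each $\gamma_t$, with $v=d\bar\mu/d\gamma_t$ if $A(t)>0$ and $v=v_\kappa$ otherwise. By continuity and compactness, we obtain a finite cover of $[0,T]$ by relatively open intervals $I_j$, $j\ge1$, maps $w_j[\cdot]$, and numbers $\delta\in(0,\varepsilon)$ and $E_*<\mathcal E(\mu_0)$, such that
$$
\frac12\int w_j[\nu]^2d\nu+A(t)+\delta<E_*\qquad\text{if }t\in I_j\text{ and }\mathcal W_2(\nu,\gamma_t)\le\delta.\tag{8}
$$
Now choose $\kappa$ so small that $\frac12\int v_\kappa\,d\bar\mu>E_*$, and apply Lemma 3 once more, to $(\mu_0,v_\kappa)$. By (7), this gives a map $w_0[\cdot]$ such that
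$$
E_0:=\frac12\int w_0[\mu_0]\,d\bar\mu>\max\Big(E_*,\ \frac12\int w_0[\mu_0]^2d\mu_0\Big).
$$
After decreasing $\delta$, inequality (8) holds with $E_0$ in place of $E_*$ for all $j\ge0$, where $I_0$ is a small neighborhood of $0$.

Take a smooth partition of unity $(\zeta_j)$ subordinate to $(I_j)_{j\ge0}$ with $\zeta_0(0)=1$, and put $w[t,\nu]=\sum_j\zeta_j(t)w_j[\nu]$. Whenever $\mathcal W_2(\nu,\gamma_t)\le\delta$, this function is positive and $w[t,\nu]\,\nu$ matches the teacher. By convexity, it also satisfies (8) with $E_0$ in place of $E_*$.

**Step 2: transport by a smooth gradient that vanishes on a ball.** We construct a smooth function $\xi(t,\omega)$ such that the flow $Y_t$ of $\nabla\xi$ satisfies, for all $t\le T$,
$$
\mathcal W_2((Y_t)_\#\mu_0,\gamma_t)<\delta,\qquad\int_0^t\!\!\int|\partial_sY_s|^2d\mu_0\,ds<A(t)+\delta.\tag{9}
$$
Let $v$ be the minimal velocity field of $\gamma$, and extend $(\gamma,v)$ by $(\mu_0,0)$ to negative times. Convolve $\gamma$ and $\gamma v$ in space with the heat kernel at time $\eta$, and in time with a mollifier supported in $(0,\eta)$. This gives a smooth solution $(\gamma^\eta,J^\eta)$ of the continuity equation with $\gamma^\eta>0$. By Jensen's inequality, $\int_0^t\int|J^\eta|^2/\gamma^\eta\le A(t)$.

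Let $\xi$ be the smooth mean-zero solution of $\operatorname{div}(\gamma^\eta\nabla\xi)=\operatorname{div}J^\eta$. Then $\int|\nabla\xi|^2\gamma^\eta\le\int|J^\eta|^2/\gamma^\eta$ and $(Y_t)_\#\gamma_0^\eta=\gamma^\eta_t$. As $\eta\to0$, we have $\gamma^\eta_t\to\gamma_t$ uniformly in $t\le T$, and $\mu_0/\gamma_0^\eta\to1$ uniformly on $\Omega$. Hence (9) holds for small $\eta$, which we fix.

There is a point $o\in\Omega$ such that $u_0,G_1,\dots,G_p$ are linearly independent on every ball centered at $o$. Indeed, the $G_k$ are analytic, so they are independent on every ball. If no such point existed, $u_0$ would coincide near each point with an element of $V$. By analyticity and connectedness these elements would all be equal, contradicting $u_0\notin V$.

Replace $\xi$ by $\xi-\chi\,(\xi-\xi(t,o))$, where $\chi$ is a cutoff equal to $1$ on the ball $B_0$ of center $o$ and radius $\varrho$, supported in the ball of radius $2\varrho$, with $|\nabla\chi|\le2/\varrho$. The new gradient vanishes on $B_0$ and is bounded uniformly in $\varrho$. Only trajectories meeting the larger ball are affected. As $\varrho\to0$, their initial points decrease to the curve $\{Y_t^{-1}(o):t\le T\}$, which is negligible since $n\ge2$. So (9) persists for small $\varrho$, which we fix.

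The function $w(t,\cdot)=w[t,(Y_t)_\#\mu_0]$ is smooth in $(t,\omega)$ and positive. The measure $w(t,\cdot)\,(Y_t)_\#\mu_0$ matches the teacher, and by Step 1 and (9),
$$
\frac12\int w(t,Y_t)^2d\mu_0+\int_0^t\!\!\int|\partial_sY_s|^2d\mu_0\,ds<\frac12\int w(0,\cdot)\,d\bar\mu\qquad(t\le T).\tag{10}
$$

**Step 3: one function for the weights and the velocity.** We need $h$ to be close to $w$, while $h\nabla h=\nabla\xi$ for most neurons. Tile $\Omega$ by cubes of side $\ell$ with centers $z_i$, and let $Q_i$ be the concentric closed cubes of side $\ell(1-\ell)$. Mollifying the indicator functions of the tiles gives a smooth partition of unity $(\chi_i)$, where $\chi_i=1$ near $Q_i$ and $\chi_i$ is supported within distance $O(\ell)$ of $z_i$. Define $F$ and $\varpi$ by
$$
F(t,z)=\big(\tfrac12w^2-\xi\big)(t,Y_t(z)),\qquad \varpi(t,Y_t(z))=\sum_i\chi_i(z)F(t,z_i).
$$
Then $\xi+\varpi=\frac12w^2+O(\ell)$ uniformly. For small $\ell$, the function $h=\sqrt{2(\xi+\varpi)}$ is therefore smooth and positive, with $h=w+O(\ell)$ and $h\nabla h=\nabla\xi+\nabla\varpi$. Let $X_t$ be the flow of this field.

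Since $\nabla\varpi=0$ on $Y_t(Q_i)$, we have $X_t=Y_t$ on $\bigcup_iQ_i$. The complement of this set has measure $O(\ell)$. To bound the action of the remaining neurons, note that along every trajectory
$$
\frac d{dt}\varpi(t,X_t)=\big(\partial_t\varpi+\nabla\xi\cdot\nabla\varpi\big)(t,X_t)+|\nabla\varpi(t,X_t)|^2 .
$$
Here $|\varpi|\le\|F\|_\infty$, and the definition of $\varpi$ gives $|\partial_t\varpi+\nabla\xi\cdot\nabla\varpi|\le\|\partial_tF\|_\infty$. Thus $\int_0^T|\partial_tX_t(z)|^2dt$ is bounded uniformly in $z$ and $\ell$. It follows that replacing $(Y,w)$ by $(X,h)$ changes each term of (10), and each matching condition, by $O(\ell)$ uniformly in $t$. Also $\sup_t\mathcal W_2((X_t)_\#\mu_0,(Y_t)_\#\mu_0)\to0$ as $\ell\to0$.

Let $B$ be the union of those $Q_i$ that lie in the interior of $B_0$. Then $\nabla h=0$ on a fixed neighborhood of $B$.

Finally, replace $h$ by a Bernstein polynomial in time, $\sum_k\beta_k(t)h(t_k,\cdot)$. These polynomials converge to $h$ in $\mathcal C^0([0,T];\mathcal C^2(\Omega))$, so the preceding error estimates persist if the degree is large enough, depending on $\ell$. The new function is positive and has the required form, with $\psi_k=h(t_k,\cdot)-c$.

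**Step 4: exact corrections on $B$.** Start from $W(z,t)=h(t,X_t(z))$ on all of $\Omega$. As $\ell\to0$, the Gram matrix of $(u_0,G)$ in $L^2(B,\mu_0)$ tends to its Gram matrix in $L^2(B_0,\mu_0)$, which is invertible. We can therefore enforce (S1) by adding to $W$, on $B$ only, an element $g_t\in V$ of size $O(\ell)$ that depends smoothly on $t$. By (10), positivity and (S2) hold once $\ell$ and $\sigma$ are small. Fix them.

If $W(\cdot,0)$ is a multiple of $u_0$ on $B$, add on $B$ a small nonzero continuous function of $z$ that is orthogonal to $V$ and to $u_0$ in $L^2(B,\mu_0)$.

Lastly, choose a continuous function $r_B$ on $B$, orthogonal to $V$ in $L^2(B,\mu_0)$, with $\int_Br_B\,d\bar\mu=1$. Add $\zeta(t)r_B$ to $W$ on $B$, where $\zeta$ is smooth and $\zeta(0)=0$. This preserves (S1), $W(\cdot,0)$ and $E$, and it increases $\int Z(\cdot,0)\,d\bar\mu$ by $\zeta'(0)$. We can prescribe $\zeta'(0)$ while keeping $\|\zeta\|_\infty$ arbitrarily small. This gives (S3) and preserves positivity and (S2). ∎

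## 4 Realization of subsolutions by a feature map

### 4.1 Solving the normal equations

We first decide which feature vector $P(z,t)$ the neuron $z$ should carry at time $t$. The regression and the equation of motion overdetermine this choice. The energy balance built into $E$ is what makes them compatible.

**Lemma 4.** *Given a subsolution, let $m=N+3$. There are smooth maps $a:[0,T]\to\mathbb R^m$ and $\Psi^0:\Omega\to\mathbb R^m$ with $a_1>0$ and $h=c+a\cdot\Psi^0$, and a map $P:\Omega\times[0,T]\to\mathbb R^m$, such that*
$$
c+a\cdot P=W,\qquad W\,a\cdot\partial_tP=D,\tag{11}
$$
$$
a(t)=\int P(\cdot,0)\,d\bar\mu-\int W(\cdot,t)P(\cdot,t)\,d\mu_0.\tag{12}
$$
*Moreover $P(z,t)=\Psi^0(X_t(z))$ for $z\notin B$, and on $B\times[0,T]$ the map $P$ and all its time derivatives are continuous.*

*Proof.* Set $q=2E-\int W^2d\mu_0$ and $S=2E-c$. By (S2), $q>0$. Since $1\in V$, (S1) gives $\int W\,d\mu_0=1$, so $2E>1$ and $S>0$. For a large constant $\Lambda$, define
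$$
a=\Big(\frac S\Lambda,\ \tau\cos t,\ \tau\sin t,\ \frac{\beta_1}\Lambda,\dots,\frac{\beta_N}\Lambda\Big),\qquad\tau=\Big(q-\frac{S^2+|\beta|^2}{\Lambda^2}\Big)^{1/2}>0,
$$
together with $\Psi^0=(0,0,0,\Lambda\psi_1,\dots,\Lambda\psi_N)$ and $b=\Lambda e_1$. Then $|a|^2=q$ and $a\cdot b=S$. The vectors $a(t)$ and $a'(t)$ are linearly independent, since their second and third coordinates have determinant $\tau^2$. Let $\Pi_t$ be the orthogonal projector onto $\{a(t),a'(t)\}^\perp$.

Differentiating the first identity of (11) shows that (11) is equivalent to
$$
a\cdot P=W-c,\qquad a'\cdot P=Z.\tag{13}
$$
For $z\notin B$, the choice $P=\Psi^0(X_t)$ satisfies (11), because $\partial_tX_t=h\nabla h$. For $z\in B$, start from the unique solution of (13) in the span of $a(t)$ and $a'(t)$. We correct it twice by vectors in the range of $\Pi_t$, which leaves (13) unchanged.

Let $R_1(t)=b-a-\int WP\,d\mu_0$. Using (13), $\int D\,d\mu_0=-E'$ and $\frac12q'=E'-\int W\partial_tW\,d\mu_0$, we find
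$$
a\cdot R_1=S-q-\int W^2d\mu_0+c=0,\qquad a'\cdot R_1=2E'-\frac{q'}2-\int(W\partial_tW-D)\,d\mu_0=0.
$$
We may thus add $R_1(t)\big/\int_BW(\cdot,t)\,d\mu_0$ to $P$ on $B$. After this correction, $a+\int WP\,d\mu_0=b$ for all $t$.

Next let $R_2=b-\int P(\cdot,0)\,d\bar\mu$. By the definition of $E(0)$ and by (S3),
$$
a(0)\cdot R_2=S(0)-\int W(\cdot,0)\,d\bar\mu+c=0,\qquad a'(0)\cdot R_2=2E'(0)-\int Z(\cdot,0)\,d\bar\mu=0.
$$
Hence $\Pi_0R_2=R_2$. By the second part of (S3), there is a continuous function $k$ on $B$ with $\int_Bk\,W(\cdot,0)\,d\mu_0=0$ and $\int_Bk\,d\bar\mu=1$. Add
$$
k(z)\,\frac{W(z,0)}{W(z,t)}\,\Pi_tR_2
$$
to $P$ on $B$. This does not change $\int WP\,d\mu_0$, and it makes $\int P(\cdot,0)\,d\bar\mu=b$. Identity (12) follows. ∎

### 4.2 Neurons as clocks

A feature map cannot depend on time. We therefore store the function $t\mapsto P(z,t)$ along a curve, which the neuron $z\in B$ travels at speed $\sigma$.

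**Proposition 3.** *Given a subsolution and $\varepsilon>0$, there is a trigonometric polynomial $\Psi:\Omega\to\mathbb R^m$ such that, for every $R\ge1$, the flow $(\mu_t)$ of $(RG,\Psi)$ satisfies*
$$
\sup_{t\le T-1}\mathcal W_2\big(\mu_t,(X_t)_\#\mu_0\big)<\varepsilon .
$$

*Proof.* Take $a,\Psi^0,P$ from Lemma 4. The subsolution is now fixed, and $\ell$ denotes a new small scale. Constants $C$ may depend on $G$, on the subsolution and on $a,\Psi^0,P$. They do not depend on $\ell$, on $R$, or on the parameters $\eta$ and $\varepsilon_0$ below.

**Step 1: tracks.** Divide $B$ into cells $z_i+[0,\ell]^n$ and put $\delta=\ell^{1/4}$. Let $\delta'$ be the sum of $\delta$ and of the largest oscillation of $P(\cdot,t)$ on a cell, over all cells and all $t$. Then $\delta'\to0$ as $\ell\to0$. In the local coordinates $x\in[0,\ell]^n$ of a cell, set
$$
K_i=[\delta\ell,(1-\delta)\ell]^n,\qquad K_i^-=[2\delta\ell,(1-2\delta)\ell]^n .
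$$
Choose a smooth embedded arc $y_i(s)$, $0<s\le T$, in the interior of the cell, with $|y_i'|=\sigma$. We require that $y_i(s)=(\sigma s,\frac\ell2,\dots,\frac\ell2)$ for $\sigma s\le(1-\frac\delta2)\ell$, and that the rest of the arc lie in $\{x_1>(1-\frac\delta2)\ell\}$. This is possible since $n\ge2$: continue the segment by the graph of a rapidly oscillating function $x_2(x_1)$.

For $\eta\ll\delta\ell$, consider the tube
$$
\mathcal T_i=\{y_i(s)+v:\ \delta\ell/\sigma\le s\le T-\tfrac12,\ \ v\perp y_i'(s),\ \ |v|\le\eta\}.
$$
Near $\mathcal T_i$, use the tubular coordinates $s$ and $\mathsf d=|v|$. Near $K_i$, let $s=x_1/\sigma$ and let $\mathsf d$ be the distance to the axis of the cell. For $\eta$ small enough, depending on the arc, these definitions agree on their overlap. The functions $s$ and $\mathsf d^2$ are then smooth, and
$$
\big|\sigma^2|\nabla s|^2-1\big|\le\delta,\qquad\nabla s\cdot\nabla\mathsf d=0\ \text{ and }\ |\nabla\mathsf d|=1\ \text{ where }\mathsf d>0 .
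$$
Near $K_i\cup\mathcal T_i$, define
$$
\Psi^i=P(z_i,s)-\ell^{-1/2}\sqrt{\mathsf d^2+\eta^2}\;e_1 .
$$
The last term has size $O(\ell^{1/2})$, but its gradient will push neurons onto the track. Set $\Psi=\Psi^0+\sum_i\chi_i(\Psi^i-\Psi^0)$. Here $0\le\chi_i\le1$ is a cutoff equal to $1$ near $K_i\cup\mathcal T_i$, supported in the interior of the cell and in the domain of $\Psi^i$. The map $\Psi$ is smooth, equals $\Psi^0$ outside $B$, and satisfies $|\Psi|\le C$.

**Step 2: trajectories.** Let $\tilde X_t$ be the flow map of $(RG,\Psi)$, and write its outer weights as $u=c+\theta_t\cdot G+\alpha_t\cdot\Psi$. Define the continuous functions
$$
\mathrm{err}(t)=|\theta_t|+|\alpha_t-a(t)|,\qquad\Delta(t)=\delta'+\int_0^t\mathrm{err}.
$$
Let $\varepsilon_0$ and $\ell$ be small. Suppose either that $t=0$, or that $t\le T-1$ and $\mathrm{err}\le\varepsilon_0$ on $[0,t]$. We claim that, for all $z$ outside a set of Lebesgue measure at most $C\Delta(t)$,
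$$
|\tilde X_t(z)-X_t(z)|+|\Psi(\tilde X_t(z))-P(z,t)|\le C\Delta(t).\tag{14}
$$

*Neurons starting outside $B$.* Outside $B$ we have $u\nabla u=h\nabla h+O(\mathrm{err})$, and $h\nabla h$ is Lipschitz. By Grönwall's lemma, (14) holds as long as the neuron has not entered $B$. The maps $X_t$ are uniformly bi-Lipschitz and fix $B$, so $\operatorname{dist}(X_t(z),B)\ge\operatorname{dist}(z,B)/C$. A neuron that enters $B$ by time $t$ must therefore start within distance $C\Delta(t)$ of $B$. Such points of $\Omega\setminus B$ have measure at most $C\Delta(t)$.

*Neurons starting in $B$.* The set $B\setminus\bigcup_iK_i^-$ has measure at most $C\delta$, so we may take $z\in K_i^-$. Write $s(t)$ and $\mathsf d(t)$ for the coordinates of $\tilde X_t(z)$. Initially both are $O(\ell)$. While the neuron lies in $K_i\cup\mathcal T_i$, the first identity of (11) gives
$$
u=W(z_i,t)+O(|s-t|+\mathrm{err}+\delta),
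$$
and we have
$$
\nabla u=\big(\alpha_t\cdot\partial_sP(z_i,s)\big)\nabla s-(\alpha_t)_1\,\ell^{-1/2}\frac{\mathsf d\,\nabla\mathsf d}{\sqrt{\mathsf d^2+\eta^2}}+O(\mathrm{err}).
$$
Suppose in addition that $|s-t|\le s_0$, for a small constant $s_0\le\frac14$. Then $u$ and $(\alpha_t)_1$ are bounded above and below by positive constants. The second identity of (11) and the orthogonality of $\nabla s$ and $\nabla\mathsf d$ yield
$$
\dot s=1+O(|s-t|+\mathrm{err}+\delta),\qquad\dot{\mathsf d}\le-\ell^{-1/2}/C\quad\text{when }\mathsf d\ge\eta/2.\tag{15}
$$

By the second estimate, the neuron reaches $\{\mathsf d\le\eta/2\}$ within time $C\ell^{3/2}$. It cannot leave $K_i$ before then. Indeed, the large term of the velocity points towards the axis, so each $|x_k-\ell/2|$ increases at rate at most $C$, and $C\ell^{3/2}<\delta\ell$. Afterwards $\mathsf d\le\eta/2$ persists and $s$ increases, so the neuron can leave $\mathcal T_i$ only through its end $s=T-\frac12$.

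By the first estimate and Grönwall's lemma,
$$
|s(t)-t|\le C\Delta(t)\le C(\delta'+T\varepsilon_0)<s_0 .
$$
Thus the condition $|s-t|\le s_0$ never fails, and the end of the tube is not reached by time $T-1$. The neuron stays in its cell, and $\Psi(\tilde X_t(z))=P(z_i,s(t))+O(\ell^{1/2})$. This proves (14).

**Step 3: closing the loop.** Apply (5) with $\mu=\mu_t$ and $a=a(t)$. Wherever (14) holds, (11) gives $\tilde u(\tilde X_t(z))=W(z,t)+O(\Delta)$. All integrands are bounded, and so are the densities of $\mu_0$ and $\bar\mu$. Therefore
$$
\int G\,\tilde u\,d\mu_t=\int G(X_t)\,W\,d\mu_0+O(\Delta),\qquad\int\Psi\,\tilde u\,d\mu_t=\int PW\,d\mu_0+O(\Delta).
$$
By (14) at time $0$, we also have $\int\Psi\,d\bar\mu=\int P(\cdot,0)\,d\bar\mu+O(\delta')$. In view of (S1) and (12), the right-hand side of (5) is $O(\Delta(t))$.

The measures $(X_t)_\#\mu_0$ form a compact family and have full support, so the Gram matrices of $G$ are uniformly positive definite along this family. By (14), the Gram matrix for $\mu_t$ differs from them by $O(\Delta(t))$, which is small. Hence (6) gives
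$$
\mathrm{err}(t)\le C\delta'+C\int_0^t\mathrm{err}.
$$
This holds at $t=0$, and then as long as $\mathrm{err}\le\varepsilon_0$. Fix $\varepsilon_0$ and let $\ell$ be small. Grönwall's lemma gives $\mathrm{err}\le C\delta'<\varepsilon_0$, so by continuity this bound holds on all of $[0,T-1]$. By (14), $\mathcal W_2(\mu_t,(X_t)_\#\mu_0)^2\le C\delta'$ on this interval, uniformly in $R$.

**Step 4: trigonometric polynomials.** Decreasing $\varepsilon$, we may assume that the Gram matrix of $G$ is uniformly positive definite on the closed $\varepsilon$-neighborhood of $\{(X_t)_\#\mu_0:t\le T\}$. Fix $\ell$ so that the distance obtained in Step 3 is less than $\varepsilon/2$.

On this neighborhood, (5) and (6) show that $v_{(RG,\Psi)}$ is Lipschitz in $(\mu,\omega)$. They also show that it changes by $O(\|\tilde\Psi-\Psi\|_{\mathcal C^1})$ when $\Psi$ is replaced by a nearby map $\tilde\Psi$. The constants now depend on $\Psi$, but still not on $R$. By Lemma 1, applied with $\varepsilon/2$, any trigonometric polynomial close enough to $\Psi$ in $\mathcal C^1$ has the required property. ∎

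## 5 Limits of gradient flow

### 5.1 Characterization of the limit points

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $n\ge2$. For a generic $\phi\in\mathfrak F$, the space $\mathcal H$ is dense in $\mathcal C^k(\Omega)$ for every $k$, and*
$$
\operatorname{Lim}(\phi)=\mathcal A .
$$

*Proof.* Let $g$ be a trigonometric polynomial with rational coefficients, and let $k\ge1$. The set of $\phi$ such that $\|\langle\alpha,\phi\rangle-g\|_{\mathcal C^k}<1/k$ for some $\alpha\in L^2(\rho)$ is open. It is dense by Lemma 2 with $\Psi=g$. Intersecting these countably many sets proves the first claim, in any dimension. Proposition 1 then gives $\operatorname{Lim}(\phi)\subset\mathcal A$.

For $\gamma\in\mathcal A$ and $j\ge1$, define
$$
\mathcal O(\gamma,j)=\Big\{\phi\in\mathfrak F:\ \sup_{t\le j}\mathcal W_2(\mu^\lambda_t,\gamma_t)<\frac1j\ \text{ for some }\lambda\in\Big(0,\frac1j\Big)\Big\}.
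$$
This set is open by Lemma 1. To see that it is dense, take a nonempty open set $\mathcal U$ and the base $G$ given by Lemma 2. Apply Propositions 2 and 3 with $T=j+1$ and $\varepsilon=1/(2j)$. They provide one trigonometric polynomial $\Psi$ such that, for every $R\ge1$, the flow of $(RG,\Psi)$ stays at distance less than $1/j$ from $\gamma$ on $[0,j]$. For large $R$, the map $\phi$ of Lemma 2 lies in $\mathcal U$, and $\lambda=R^{-2}$ shows that it lies in $\mathcal O(\gamma,j)$.

The space $\mathcal C^0([0,\infty);\mathcal P(\Omega))$, with locally uniform convergence, is separable and metrizable. Hence $\mathcal A$ contains a dense sequence $(\gamma^i)$. If $\phi\in\bigcap_{i,j}\mathcal O(\gamma^i,j)$, then every $\gamma^i$ belongs to $\operatorname{Lim}(\phi)$. A set of limit points is closed, so $\mathcal A\subset\operatorname{Lim}(\phi)$. ∎

**Corollary 1.** *Let $\phi$ be as in Theorem 1. Let $\nu_1,\dots,\nu_J$ be probability measures with continuous positive densities such that $\chi^2(\bar\mu|\nu_j)<\chi^2(\bar\mu|\mu_0)$ for all $j$. For every large enough $\tau$ there is a sequence $\lambda_k\to0^+$ such that*
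$$
\mu^{\lambda_k}_{j\tau}\to\nu_j\quad(1\le j\le J),\qquad\mu^{\lambda_k}_t\to\nu_J\quad(t\ge J\tau).
$$

*Proof.* Let $\gamma$ interpolate linearly between the densities $\mu_0,\nu_1,\dots,\nu_J$ at times $0,\tau,\dots,J\tau$, and be constant afterwards. These densities are bounded below, so solving a Poisson equation for the momentum gives $|\dot\gamma|\le C/\tau$. Let $g=\mathcal E(\mu_0)-\max_j\mathcal E(\nu_j)>0$. Using the convexity of $\mathcal E$,
$$
\int_0^t|\dot\gamma_s|^2ds\le\frac{C^2J}\tau\min\Big(\frac t\tau,1\Big),\qquad\mathcal E(\gamma_t)\le\mathcal E(\mu_0)-g\min\Big(\frac t\tau,1\Big).
$$
Hence $\gamma\in\mathcal A$ when $\tau\ge C^2J/g$. ∎

For example, take $\nu_1=\bar\mu$ and $\nu_2=(1-\varepsilon)\mu_0+\varepsilon\bar\mu$. In the limit, the student recovers the teacher exactly at time $\tau$, then returns arbitrarily close to its initialization and stays there.

**Remark 1.** This does not contradict the decay of the reduced risk. In Section 4, the reduced risk is close to $E(t)-c+c^2/2$, which decreases. Energy that has not been dissipated is stored in the rescaled residual $\frac12|a(t)|^2$ and can be released later. The squared training error itself is at most $2\lambda\mathcal L^0(\mu_0)$, so it tends to zero whichever limit is selected.

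### 5.2 Absence of convergence at fixed regularization

Theorem 1 concerns bounded time intervals and $n\ge2$. The next result holds for all times and in every dimension.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $n\ge1$. A generic $\phi\in\mathfrak F$ is universal and admits a sequence $\lambda_k\to0^+$ whose flow maps satisfy*
$$
\sup_{t\ge0}\ \sup_{z\in\Omega}\ |X^{\lambda_k}_t(z)-z|\longrightarrow0 .
$$

*Proof.* Universality was shown in the proof of Theorem 1. For an integer $K\ge1$, call a velocity field $v[\cdot]$ *$K$-confining* if, for every $i\le n$,
$$
\sin(2\pi K\omega_i)\,v_i[\mu](\omega)<0\qquad\text{whenever }\cos(2\pi K\omega_i)=0\text{ and }\mathcal W_2(\mu,\mu_0)\le2\sqrt n/K .
$$
Consider the flow of such a field. While $\mathcal W_2(\mu_t,\mu_0)\le2\sqrt n/K$, no trajectory can cross $\{K\omega_i\in\frac14+\mathbb Z\}$ upwards or $\{K\omega_i\in-\frac14+\mathbb Z\}$ downwards. Each coordinate thus moves by at most $1/K$, which gives $\mathcal W_2(\mu_t,\mu_0)\le\sqrt n/K$. By continuity, this persists for all time.

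Let $\mathcal O_j$ be the set of $\phi$ whose velocity field is $K$-confining for some $K>j$ and some $\lambda<1/j$. It is open, because the defining inequalities are strict and range over a compact set. It remains to prove that it is dense.

Let $G$ be a base. Lemma 3 and (7) do not use $n\ge2$. They give a positive trigonometric polynomial $w$ such that $w\mu_0$ matches the teacher and $q=\int w\,d\bar\mu-\int w^2d\mu_0>0$. Put $\psi=(w-c)/\sqrt q$. For the map $(RG,\psi)$ at $\mu_0$, the right-hand side of (5) vanishes with $a=\sqrt q$. Now set
$$
\psi_K=\psi+K^{-1/2}\sum_i\cos(2\pi K\omega_i).
$$
By (5) and (6), the coefficients of $(RG,\psi_K)$ satisfy $(\theta,\alpha)\to(0,\sqrt q)$ as $K\to\infty$, uniformly over $R\ge1$ and over $\mathcal W_2(\mu,\mu_0)\le2\sqrt n/K$. Thus
$$
u=w+o(1),\qquad\partial_iu=-2\pi\alpha K^{1/2}\sin(2\pi K\omega_i)+O(1).
$$
For large $K$, the field $u\nabla u$ is $K$-confining for every $R\ge1$. By Lemma 2, $\mathcal O_j$ is dense. Every $\phi\in\bigcap_j\mathcal O_j$ has the stated property. ∎

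The solution of (2) tends to $\bar\mu\ne\mu_0$, so it is not constant. For $c=0$, Theorem 2 therefore shows that the source condition of [5, §5.2] fails generically. For $c=1$, it shows that the $\dot H^{-1}$ bound of [5, §5.1] generically fails for arbitrarily small $\lambda$. Both failures occur even when $\mu_0$ is uniform and $\bar\mu$ is analytic.

## Conclusion

We have described all vanishing-regularization limits of VarPro with quadratic regularization on tori of dimension at least two. Every limit satisfies the energy inequality (3), and for a generic feature map every curve satisfying (3) is a limit. The limiting risk is independent of the architecture, but the limiting dynamic is not. An unconditional derivation of the ultra-fast diffusion must therefore use a structure of the feature map that arbitrarily small perturbations can destroy.

Several questions remain open.

- For $n=1$ we prove that the ultra-fast diffusion limit generically fails, but we do not characterize $\operatorname{Lim}(\phi)$. The assumption $n\ge2$ is used twice: to keep most trajectories away from a ball, and to fit long tracks into small cells.
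- Our generic sets depend on $(\mu_0,\bar\mu)$, and the theorems do not decide the behavior of a prescribed feature map, such as an exact convolution. It would be useful to know how small $\lambda$ can be taken, in terms of the distance to such a structured map, before the behaviors above appear.
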